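# A Short Proof of Termination and Correctness for General ACI1 Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dovier, Pontelli, and Rossi gave a goal-driven algorithm for unifying terms built from set union, the empty set, variables, and free function symbols. They showed that it is sound, complete, and terminating. Their termination argument uses level functions, a graph simulation of the algorithm, and multisets of tuples. We replace it with one induction: if the input has $p$ distinct subterms headed by free symbols, then no equation is more than $p$ decompositions away from an input equation. The bound holds on every branch and for every order of selection of the equations. We also prove soundness and completeness directly, without assuming any result on elementary $ACI1$ unification. Two readings of the published rules are made explicit: the clash rule does not apply to union, and the substitution that removes variables is fully composed.

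**Keywords:** Set Unification, $ACI1$ Unification, Termination.

## 1 Introduction

A finite set can be written as a term by means of a union operator and a constant for the empty set. Free function symbols then provide individuals, singletons, and nesting. Solving equations between such terms is known as *general $ACI1$ unification*, because union is associative, commutative, and idempotent, and has a unit.

Dovier, Pontelli, and Rossi (2006), cited below as DPR, solve this problem with a rewriting procedure called `general_aci`. Their main result has two parts: all the branches of the procedure terminate, and its answers form a complete set of unifiers. In this paper we give a short, self-contained proof of both parts. The input is any finite system, the free symbols have any arities, and the equations may be selected in any order. Remark 1 states how we read the published rules.

### 1.1 Termination Proofs

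Termination is the difficult part. For Herbrand terms it suffices to count unsolved variables and then symbols (Martelli and Montanari 1982). This fails in the presence of union: solving $X_1\cup X_2\cup X_3=Y_1\cup Y_2\cup Y_3$ replaces six variables with nine. Fages (1987) overcame a similar obstacle for $AC$ unification, but DPR point out that his measure does not apply to their algorithm.

DPR rank the equations by the nesting level of their terms. Since substitutions increase nesting, the levels must anticipate the bindings still to come. Most of their proof is spent on constructing and comparing such level assignments. It is the only termination proof for this procedure that we know of.

We count instead the terms that lie *above* the terms of an equation. Substitution cannot lower this count, and each decomposition raises it. The terms being counted are instances of a fixed finite list of input terms, so the count is bounded.

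### 1.2 Overall Structure of the Paper

Section 2 introduces the language and the algorithm, states the results, and compares the two proofs. Section 3 reviews related work, and Section 4 concludes. The proofs omitted from Section 2 are in Appendix A.

## 2 General ACI1 Unification

### 2.1 Language and Semantics

The signature consists of the constant $\emptyset$, the binary symbol $\cup$, and any number of *free* function symbols, constants included. We write $\equiv$ for syntactic identity and $=_E$ for the congruence generated by all instances of

$$(X\cup Y)\cup Z\approx X\cup(Y\cup Z),\qquad X\cup Y\approx Y\cup X,\qquad X\cup X\approx X,\qquad X\cup\emptyset\approx X.$$

A substitution $\tau$ *unifies* a system $\mathcal E$ if $s\tau=_E t\tau$ for every equation $s=t$ of $\mathcal E$. A set of unifiers of $\mathcal E$ is *complete* if, for every unifier $\tau$, it contains some $\sigma$ such that $X\tau=_E X\sigma\eta$ for a suitable $\eta$ and all variables $X$ of $\mathcal E$. The notation $\bar s=\bar t$ stands for the equations $s_1=t_1,\dots,s_n=t_n$.

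**Definition 1.** A term is *free* if its outermost symbol is a free function symbol. The *summands* of a term are defined as follows: $\emptyset$ has none; a variable or a free term is its own only summand; $s\cup t$ has the summands of $s$ and those of $t$.

A union of no terms stands for $\emptyset$. The *value* $[t]$ of a term is the finite set given by

$$[\emptyset]=\emptyset,\qquad [s\cup t]=[s]\cup[t],\qquad [X]=\{X\},\qquad [f(t_1,\dots,t_n)]=\{\langle f,[t_1],\dots,[t_n]\rangle\}$$

for $f$ free. This is the usual normal form:

$$s=_E t\quad\text{if and only if}\quad [s]=[t].\tag{$*$}$$

Indeed, equality of values is a congruence that satisfies the four identities. Conversely, let $[s]=[t]$. By induction on the size of the terms, each summand of either term is $E$-equal to a summand of the other, and the identities give $s=_E t$.

The *depth* $d(t)$ is the largest number of free symbols on a path from the root of $t$ to a leaf. The four identities preserve it.

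### 2.2 Unification Algorithm

The procedure `general_aci` (DPR, Section 8.3) maintains a solved part $\mathcal E_s$, initially empty, and a collection $\mathcal E_{ns}$ of *pending* equations, initially the input. At each iteration it removes an arbitrary pending equation $e$ and applies the unique matching rule of Figure 1. When nothing is pending, it returns the substitution that maps $X$ to $t$ for each equation $X=t$ of $\mathcal E_s$. A variable is *new* if it has not occurred earlier on the branch.

| Rule | Selected equation $e$ | Action |
|---|---|---|
| (1) | $X=X$ | none |
| (2) | $t=X$, with $t$ not a variable | put back $X=t$ |
| (3) | $X=t$, with $X$ occurring in a free summand of $t$ | fail |
| (4) | $X=t$, with $X$ not occurring in $t$ | apply $[X/t]$ to $\mathcal E_s$ and $\mathcal E_{ns}$; add $X=t$ to $\mathcal E_s$ |
| (5) | $X=t$, with $t\not\equiv X$, where $X$ is a summand of $t$ and occurs in no free summand of $t$ | put back $X=t'\cup N$, where $t'$ is the union of the summands of $t$ other than $X$, and $N$ is new |
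| (6) | $f(\bar s)=g(\bar t)$, with $f\not\equiv g$ and $f,g\not\equiv\cup$ | fail |
| (7) | $f(\bar s)=f(\bar t)$, with $f\not\equiv\cup$ | add $\bar s=\bar t$ to $\mathcal E_{ns}$ |
| (8) | $s=t$, with neither side a variable and at least one headed by $\cup$ | execute `aci_step` on $e$ |

*Figure 1. The rules of* `general_aci`.

On an equation $s=t$, the function `aci_step` goes through four phases.

**Normalization.** Let $L$ and $R$ be the sets of summands of $s$ and $t$. Different occurrences of free summands count as different elements, while each variable counts once. Thus $L\cap R$ consists of the variables that are summands of both sides.

**Elementary $ACI1$ Solution.** Form the set of *cells*

$$C=\{(x,y)\in L\times R\;:\;x=y,\ \text{or } x,y \text{ are not both in } L\cap R\},$$

and take a new variable $A_c$ for each cell $c$. These variables are the entries of the matrix in DPR, Appendix B.

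**Term Propagation.** Choose a term $\lambda(c)$ for each cell $c$.

- If both coordinates of $c$ are variables, $\lambda(c)$ is $A_c$.
- Otherwise $\lambda(c)$ is, non-deterministically, either $\emptyset$ or the free coordinate of $c$. When both coordinates are free, the first in some fixed order is used.

For $z\in L\cup R$, let $U_z$ be the union of the terms $\lambda(c)$ over the cells that have $z$ as a coordinate. Build two systems as follows.

- For each variable $X\in L\cup R$, put $X=U_X$ in $\mathcal E_1$.
- For each free $z\equiv f(\bar s)$ in $L\cup R$, fail unless $U_z$ has at least one summand and all its summands are headed by $f$. For each such summand $f(\bar t)$, put $\bar s=\bar t$ in $\mathcal E_2$.

Trivial or repeated equations of $\mathcal E_2$ may be kept or omitted. The same holds for $\emptyset$ and repeated summands in $U_z$.

**Variables Removal.** Add $\mathcal E_1$ and $\mathcal E_2$ to $\mathcal E_{ns}$, and immediately process the equations of $\mathcal E_1$, one after another, by rule (3) or (4). One of these rules always applies, because the left-hand sides in $\mathcal E_1$ are distinct variables that occur on the right only inside free summands.

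**Remark 1.** Two points of the published description need to be made precise.

1. As printed, rule (6) does not exclude $\cup$, and rule (8) shows a union on both sides. Taken literally, this would reject the solvable equation $a=X\cup Y$. Completeness therefore requires such equations to go to `aci_step`, a free term being a union of one summand and $\emptyset$ a union of none. Our termination theorem also covers the literal reading, since an additional failure only shortens a branch.
2. DPR describe *Variables Removal* as an acyclicity test on the dependencies among the left-hand sides of $\mathcal E_1$, followed by a composite substitution $\rho$ that removes all these variables. Successive elimination performs the same test. Eliminating $X$ replaces dependencies $Y\to X\to Z$ with $Y\to Z$, so rule (3) is reached exactly when there is a cycle. Otherwise the eliminations compose to $\rho$. They also apply $\rho$ to the right-hand sides of $\mathcal E_1$, as is needed for $\mathcal E_s$ to be in solved form.

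### 2.3 Results for the Algorithm

#### 2.3.1 Soundness and Completeness

**Lemma 1.** *Let rule (8) be applied to $e$, and consider the systems $\mathcal E_1\cup\mathcal E_2$ produced by the non-failing choices in Term Propagation.*

1. *Every unifier of one of these systems unifies $e$.*
2. *Every unifier of $e$, suitably redefined on the new variables, unifies one of these systems.*

The proof is in Appendix A.1.

**Theorem 1 (soundness and completeness).** *For every finite system $\mathcal E$ and every strategy for selecting equations, the answers of the procedure of Section 2.2 form a finite complete set of unifiers of $\mathcal E$.*

*Proof.* Each iteration has two properties with respect to $\mathcal E_s\cup\mathcal E_{ns}$.

- (S) Every unifier of a resulting system unifies the previous system.
- (C) Every unifier of the previous system, suitably redefined on the new variables, unifies some resulting system.

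For rules (1), (2), and (4), this holds because $=_E$ is a congruence. For rules (6) and (7) it follows from $(*)$. In rule (3) we have $d(t\tau)>d(X\tau)$ for every $\tau$, so there is no unifier. In rule (5), $\tau$ unifies $e$ exactly when $[t'\tau]\subseteq[X\tau]$. This inclusion holds for every unifier of $X=t'\cup N$; conversely, given the inclusion, we obtain such a unifier by mapping $N$ to $X\tau$. Rule (8) is covered by Lemma 1 and the cases of rules (3) and (4).

When $X=t$ enters $\mathcal E_s$, all other occurrences of $X$ disappear, and no rule brings them back. Hence each answer $\sigma$ unifies its final system $\mathcal E_s$. By (S), it unifies $\mathcal E$.

Now let $\tau$ unify $\mathcal E$, and follow the branch provided by (C). It does not fail, and it is finite by Theorem 2 below, whose proof is independent of this one. Its final system has a unifier $\tau'$ that agrees with $\tau$ on the variables of $\mathcal E$. The corresponding answer $\sigma$ then satisfies $X\sigma\tau'=_E X\tau'$ for every $X$, which proves completeness.

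Finally, each iteration offers finitely many choices. By Theorem 2 and König's lemma, there are finitely many answers. ∎

#### 2.3.2 Termination

Fix a branch of the computation. Let $u_1,\dots,u_p$ be the distinct free subterms of the input. We keep this list beside the system and **apply to it every substitution made by rule (4)**, including those made during *Variables Removal*. The symbol $u_i$ always denotes the current $i$-th entry. Entries may become identical, but they keep their separate indices.

Pending equations are counted with multiplicity. An equation keeps its identity when it is instantiated, and when it is put back by rule (2) or (5).

**Definition 2.** The input equations have *generation* $0$. If rule (7) or (8) is applied to an equation of generation $g$, the resulting equations between arguments (those of $\mathcal E_2$, for rule (8)) have generation $g+1$. The equations of $\mathcal E_1$, which are pending only within one call of `aci_step`, are given generation $0$.

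A variable $N$ inserted in an equation by rule (5) is *local* to that equation for as long as the equation is pending.

**Lemma 2.** *Throughout the branch, every pending equation $e$ has generation $g\le p$ and satisfies the following conditions.*

- *(a) Every free subterm of $e$ is one of $u_1,\dots,u_p$.*
- *(b) The variables local to $e$ occur in no other pending equation.*
- *(c) Every summand of a side of $e$, other than a local variable, is a proper subterm of $u_i$ for at least $g$ indices $i$.*

Apart from rules (2) and (5), each non-failing iteration replaces an equation with finitely many equations of the next generation. The bound $g\le p$ therefore leads to termination.

**Theorem 2 (termination).** *For every finite system $\mathcal E$, solvable or not, every branch of the procedure of Section 2.2 is finite, whatever equations are selected and whatever choices are made in* `aci_step`.

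Both proofs are in Appendix A.2.

**Example 1.** Consider the system

$$f(X)\cup W=f(Y),\qquad X=g(a),\qquad Y=g(Z),$$

whose list is $f(X),f(Y),g(a),g(Z),a$. Rule (8) can bind $W$ to $\emptyset$ and produce $Y=X$, of generation 1. Selecting the other two input equations turns it into $g(Z)=g(a)$, which is deeper than its parent was. Meanwhile, the list has become

$$f(g(a)),\quad f(g(Z)),\quad g(a),\quad g(Z),\quad a,$$

so each side still lies properly inside one entry. Rule (7) now gives $Z=a$, of generation 2, and each of its sides lies properly inside two entries.

### 2.4 Discussion

The termination argument in DPR, Appendix A.4, has the following stages.

1. It defines $p$-levels and studies their existence through systems of integer constraints and an induction on labeled graphs.
2. It translates each unification rule into a graph operation.
3. It derives from the graphs a bounded level function for each finite part of a branch.
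4. It shows that a tuple counting the equations by level decreases along that part.
5. Since the level function may not survive later iterations, it passes to the multiset of the tuples of all admissible level functions.

Here Lemma 2 takes the place of the first three stages. The fifth disappears, because the generation of an equation is fixed when the equation is created. We retain the tuple of the fourth stage, with generations in place of levels, and its decrease follows at once from Definition 2.

For soundness and completeness, DPR invoke the theorem of Baader and Büttner (1988) on elementary unification and then examine the phases in turn. Lemma 1 treats the first three phases together, by assigning to each cell the intersection of the values of its coordinates. This interpretation of the matrix is not new: DPR mention it in an example of their Section 6.3.

## 3 Related Work

**Instances of input subterms.** Condition (a) of Lemma 2 expresses a familiar principle: substitution shares existing structure. It underlies unification on graphs (Paterson and Wegman 1978). Its closest counterpart is the observation of DPR that the edges leaving free symbols in their graph never change. In protocol analysis with an $ACI$ symbol, Avanesov et al. (2011) similarly obtain solutions assembled from instances of input subterms. Our contribution is to combine this principle with condition (c), which bounds the generations on every branch without reference to a solution.

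**$AC$ unification.** Fages (1987) proved the termination of Stickel's algorithm, and Ayala-Rincón et al. (2022) mechanized a proof based on his measure. We make no claim about that setting. In particular, condition (a) relies on $\cup$ being the only non-constant interpreted symbol.

**Other set unification procedures.** General $ACI1$ problems can also be handled by adapting the method of Kapur and Narendran (1992), or by the combination technique of Baader and Schulz (1996). These are different algorithms, and their termination does not imply Theorem 2. For sets built by element insertion, Dantsin and Voronkov (1999) give a non-deterministic polynomial-time algorithm. For the same representation, Katz and Cristiá (2026) verify in Coq the soundness and partial correctness of the rules of $\{log\}$. That representation, including the separate $(Ab)(C\ell)$ algorithm of DPR, is not treated here.

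## 4 Conclusions

We have proved that `general_aci`, read as in Remark 1, is sound, complete, and terminating under arbitrary selection of equations. Termination rests on three facts: the procedure creates no free terms other than instances of input terms, substitution preserves the proper subterm relation, and no term is a proper subterm of itself.

## Appendix A Proofs

### A.1 Soundness and Completeness of `aci_step`

*Proof of Lemma 1.* Let $e$ be $s=t$. For a choice $\lambda$, consider the system

$$\mathcal Z_\lambda=\{\,z=U_z : z\in L\cup R\,\}.$$

If $z$ is free, so are all the summands of $U_z$, and every instance of a free term has a singleton value. Hence $\tau$ unifies $z=U_z$ exactly when $U_z$ has at least one summand and $\tau$ unifies $z$ with each of them. By $(*)$, a failing choice therefore gives an unsolvable $\mathcal Z_\lambda$, and a non-failing choice gives a system $\mathcal E_1\cup\mathcal E_2$ with the same unifiers as $\mathcal Z_\lambda$. It suffices to prove both claims for the systems $\mathcal Z_\lambda$.

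1\. Let $\tau$ unify $\mathcal Z_\lambda$. Every cell has a coordinate in $L$ and a coordinate in $R$, so

$$[s\tau]=\bigcup_{x\in L}[U_x\tau]=\bigcup_{c\in C}[\lambda(c)\tau]=\bigcup_{y\in R}[U_y\tau]=[t\tau].$$

2\. Let $\tau$ unify $e$. We arrange that

$$[\lambda(c)\tau]=[x\tau]\cap[y\tau]\qquad\text{for every cell } c=(x,y).$$

If $x$ and $y$ are variables, let $\tau$ map $A_c$ to the union of those summands of $x\tau$ whose values are contained in $[y\tau]$. Otherwise, the intersection is either empty or equal to the singleton $[z\tau]$ for each free coordinate $z$. Choose $\emptyset$ for $\lambda(c)$ in the first case and the free coordinate in the second.

It follows that $[U_z\tau]\subseteq[z\tau]$ for every $z$. If $z\in L\cap R$, the cell $(z,z)$ gives equality. If $z\in L\setminus R$, then $(z,y)$ is a cell for every $y\in R$, and

$$[U_z\tau]=\bigcup_{y\in R}\bigl([z\tau]\cap[y\tau]\bigr)=[z\tau]\cap[t\tau]=[z\tau]\cap[s\tau]=[z\tau].$$

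The case $z\in R\setminus L$ is symmetric. Thus $\tau$ unifies $\mathcal Z_\lambda$. ∎

### A.2 Termination of `general_aci`

*Proof of Lemma 2.* The claims hold initially, and discarding an equation preserves them. Every other non-failing iteration consists of operations of the following three kinds.

*Putting an equation back (rules (2) and (5)).* No free subterm is added. The only summand that can be added is $N$, which is local and new.

*Applying $\theta=[X/t]$ (rule (4)).* Let $e$ be a pending equation other than the selected equation $X=t$.

- (a) A free subterm of $e\theta$ is either $w\theta$ for a free subterm $w$ of $e$, or a free subterm $w$ of $t$. In the second case $w\equiv w\theta$, since $X$ does not occur in $t$. In both cases $w$ is some $u_i$, so the subterm is the updated entry $u_i\theta$.
- (b) A variable local to $e$ does not occur in $X=t$. It is therefore neither replaced nor copied.
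- (c) By the previous point, a non-local summand of a side of $e\theta$ is a subterm of $v\theta$ for some non-local summand $v$ of a side of $e$. Whenever $v$ is a proper subterm of $u_i$, the term $v\theta$ is a proper subterm of $u_i\theta$.

*Replacing an equation $e$ of generation $g$ with $\bar s=\bar t$ (rule (7)) or with $\mathcal E_1\cup\mathcal E_2$ (rule (8)).* The free subterms of the added equations already occur in $e$, and their variables either occur in $e$ or are new. This preserves (a) and (b). For $\mathcal E_1$ nothing more is needed, since its equations have generation $0$.

Every other added equation has generation $g+1$, and each of its sides is an argument of a free summand $w$ of a side of $e$. By (a), $w\equiv u_j$ for some $j$. By (c), the set

$$I=\{\,i : w\text{ is a proper subterm of }u_i\,\}$$

has at least $g$ elements. No term is a proper subterm of itself, so $j\notin I$, and hence $g+1\le p$. Every summand of an argument of $w$ is a proper subterm of $u_i$ for all $i\in I\cup\{j\}$. This gives (c). ∎

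*Proof of Theorem 2.* Each iteration is finite. Between iterations, let $n_g$ be the number of pending equations of generation $g$. By Lemma 2, all pending equations are counted in the tuple

$$(n_0,n_1,\dots,n_p)\in\mathbb N^{p+1}.$$

A non-failing iteration of rule (1), (4), (7), or (8) removes one equation, say of generation $g$. Any equations that it adds and leaves pending have generation $g+1$. The tuple therefore decreases lexicographically. Rules (2) and (5) leave the tuple unchanged.

The lexicographic order on $\mathbb N^{p+1}$ is well founded, so an infinite branch would eventually use only rules (2) and (5). From that point on, no equation is created and no substitution is applied. Each pending equation can then undergo rule (2) at most once and rule (5) at most once, since only rule (4) applies to the result of rule (5). Hence there is no infinite branch. ∎
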